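# A Short Proof of Asymptotic Normality for the Two-step Estimator in Heavy-tailed AR Models with Non-zero Median Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of She, Dai and Ling (2025). The theorem states that their two-step estimator of the coefficients $\theta_0$ of a heavy-tailed AR model, and of the probability $\tau_0$ of a negative noise, is asymptotically normal. The original proof passes through a functional central limit theorem over the misspecified quantile levels. We replace it by a law of large numbers for the difference quotients of the score, which follows from the ergodic theorem and one union bound. A central limit theorem is then needed only at the true parameter, where the score is a martingale. The estimator and its limit are unchanged, and three conditions are removed: geometric decay of dependence, a moment of order greater than $1/2$, and differentiability of the innovation density.

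*MSC:* 62F12, 62F35, 62M10. *Keywords:* GARCH, heavy tails, local stationarity, quantile regression, self-weighting.

## 1. Introduction

Returns on financial assets tend to be skewed and heavy-tailed, and their volatility both clusters and drifts over time. A common model for such series is the autoregression with GARCH-type noise,
$$
y_t=\mu_0+\sum_{j=1}^p\phi_{j0}y_{t-j}+\varepsilon_t,\qquad \varepsilon_t=\eta_t\sigma_t, \tag{1.1}
$$
where the $\eta_t$ are i.i.d. and the volatility $\sigma_t$ is an unspecified function of time and of the past. The parameter of interest is $\theta_0=(\mu_0,\phi_{10},\dots,\phi_{p0})^\top$.

Ling (2005) obtained a normal limit for infinite-variance autoregressions by down-weighting large lagged values in the least absolute deviation criterion. Zhu and Ling (2015) extended the method to heteroscedastic noise of unknown form, and Zhu (2019) treated time-varying variances. These methods require $\tau_0=P(\eta_t\le0)$ to equal $1/2$.

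She, Dai and Ling (2025), henceforth SDL, removed that requirement. They compute a self-weighted quantile regression estimator (SQE) $\hat\theta_n(\tau)$ at every level $\tau$, select the level $\hat\tau_n$ that best fits a second set of moment equations, and put $\hat\theta_n=\hat\theta_n(\hat\tau_n)$. Their main result, Theorems 6.1–6.2, is that $\hat\tau_n$ and $\hat\theta_n$ are asymptotically normal at rate $\sqrt n$.

Their proof is the only one we know of. Its difficulty comes from the levels $\tau\ne\tau_0$, where the regression is misspecified and the score is not a martingale. SDL construct the bias curve of the SQE by continuation. They prove a functional central limit theorem (CLT) along this curve by chaining, dependence measures and martingale approximation, and transfer it to the SQE by a theorem of Kato (2009). A second empirical process expansion and an argmin theorem then handle $\hat\tau_n$.

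We show that the limit law at the misspecified levels is not needed. There are three simplifications.

- *One estimate covers both steps.* We stack the two sets of moment equations and show that their difference quotients obey a uniform law of large numbers down to the scale $n^{-1/2}$ (Lemma 3). This needs neither chaining nor a rate in the ergodic theorem.
- *Convexity handles the first step.* The bias is the minimizer of a coercive convex function. A single subgradient inequality gives both the consistency of the SQE and its first-order condition.
- *The CLT is used at one point.* That point is $(\theta_0,\tau_0)$, where the score is a sum of bounded martingale differences.

The ingredients are classical. Measuring a remainder against $n^{-1/2}$ plus the distance to the true parameter goes back to Huber (1967). Our last step is the projection argument of Pakes and Pollard (1989). The split into a martingale part and a smooth part follows Wu (2005a) and is also used by SDL; see Koul and Ossiander (1994) for related residual processes. Combining a grid with an exponential bound is the method of Bahadur (1966), and our bound is a crude form of that of Freedman (1975). Lemma 1 is a version of the law of large numbers of Dahlhaus, Richter and Wu (2019), with the same blocking proof. For consistency through convexity, see Hjort and Pollard (1993). What we add is the observation that, in this problem, the smooth part needs only a law of large numbers for its derivative.

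Section 2 sets out the model, and Section 3 describes the estimator and its bias. Section 4 states the key lemma and Section 5 the main theorem. Appendix A contains the whole proof of that theorem and uses no result of SDL. Section 6 and Appendix B, which the main theorem does not need, derive SDL's bootstrap theorem and their functional CLT from the same lemma.

Our statements are numbered 1, 2, …, so theorems and assumptions with decimal numbers are those of SDL. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\kappa=(E|\cdot|^\kappa)^{1/\kappa}$. Sums over $t$ run from $p+1$ to $n$. The constant $C$ may change from line to line. Probabilities of non-measurable events are outer probabilities.

## 2. Models and Assumptions

Let $\mathcal F_t$ be generated by $\eta_t,\eta_{t-1},\dots$. Model (1.1) holds for $t>p$, and the initial vector $Y_p=(y_p,\dots,y_1)^\top$ is $\mathcal F_p$-measurable. The volatility is $\sigma_t=\sigma_t(t/n)$, where $\sigma_t(s)$ is a fixed measurable function of $s\in[0,1]$ and $(\eta_{t-1},\eta_{t-2},\dots)$. Let $F$ be the distribution function of $\eta_t$, so that $\tau_0=F(0)$.

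**Assumption 1.** The polynomial $\phi_0(z)=1-\sum_{j=1}^p\phi_{j0}z^j$ does not vanish for $|z|\le1$.

**Assumption 2.** For some $\alpha_0\in(0,1]$, the variables $\eta_t$, $Y_p$ and $\sup_s\sigma_t(s)$ have finite moments of order $\alpha_0$, and $\|\sigma_t(s)-\sigma_t(s')\|_{\alpha_0}\le C|s-s'|$.

**Assumption 3.** We have $\sigma_t(s)\ge\underline\sigma$ for a constant $\underline\sigma>0$, and $F$ has a positive, bounded and continuous density $f$.

These are SDL's Assumptions 2.1–2.3, 2.4(i) and 2.5(i). Write $1/\phi_0(z)=\sum_{j\ge0}\pi_jz^j$. Freezing time at $s$ gives the stationary series
$$
y_t(s)=\sum_{j\ge0}\pi_j\{\mu_0+\eta_{t-j}\sigma_{t-j}(s)\}. \tag{2.1}
$$
Fix a number of lags $q\ge p$, and put
$$
X_t=(t/n,\sigma_t,y_{t-1},\dots,y_{t-q}),\qquad X_t(s)=(s,\sigma_t(s),y_{t-1}(s),\dots,y_{t-q}(s)),
$$
with $y_t=0$ for $t\le0$. Let $X=X_0(U)$, where $U$ is uniform on $[0,1]$ and independent of $\{\eta_t\}$. Thus
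$$
E\varphi(X)=\int_0^1E\varphi(X_t(s))\,ds. \tag{2.2}
$$

**Lemma 1.** *Under Assumptions 1–2, $n^{-1}\sum_t\varphi(X_t)\overset p\to E\varphi(X)$ for every bounded continuous $\varphi$.*

## 3. The Two-step Estimator and Its Bias

### 3.1. The estimation procedure

Let $Z_{t-1}=(1,y_{t-1},\dots,y_{t-p})^\top$. The first step uses a positive weight $w_t$, which is a function of $(t/n,y_{t-1},\dots,y_{t-p})$. The second uses a vector $\tilde w_t=(\tilde w_{1t},\dots,\tilde w_{Lt})^\top$ of functions of $(t/n,y_{t-1},\dots,y_{t-q})$. We keep SDL's Assumptions 3.1 and 6.1 on these functions.

**Assumption 4.** The product of any weight function with any monomial of degree at most four in the first $p$ lags is bounded and Lipschitz.

Put $\psi_\tau(e)=\tau-I(e\le0)$ and $\rho_\tau(e)=e\psi_\tau(e)$. Let $\mathcal T\subset(0,1)$ be a compact interval with $\tau_0$ in its interior. The estimators are
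$$
\hat\theta_n(\tau)\in\arg\min_{\theta\in\mathbb R^{p+1}}\sum_tw_t\rho_\tau(y_t-Z_{t-1}^\top\theta),\qquad
\hat\tau_n\in\arg\min_{\tau\in\mathcal T}|\tilde g_n(\tau)|,\qquad \hat\theta_n=\hat\theta_n(\hat\tau_n),
$$
where
$$
\tilde g_n(\tau)=\frac1n\sum_t\tilde w_t\psi_\tau\big(y_t-Z_{t-1}^\top\hat\theta_n(\tau)\big).
$$
The first minimum is attained because the loss is non-negative, convex and piecewise linear. Any minimizer may be used. Since $\tilde g_n$ has jumps, we require only that $|\tilde g_n(\hat\tau_n)|\le\inf_{\mathcal T}|\tilde g_n|+o_p(n^{-1/2})$.

### 3.2. Existence and uniqueness of the bias

Stack the weights of the two steps as $V_t=(w_tZ_{t-1}^\top,\tilde w_t^\top)^\top$. Each of $Z_{t-1},\sigma_t,w_t,\tilde w_t,V_t$ is a function of $X_t$. We drop the time subscript for the same function evaluated at $X$. Appendix A uses Assumption 4 only through the continuity of $V$ and the bound
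$$
|V|\,|Z|^2\le C. \tag{3.1}
$$
Note also that $|Z|\ge1$.

In terms of $x=\theta-\theta_0$, the stacked score and its population version are
$$
\Psi_n(x,\tau)=\frac1n\sum_tV_t\psi_\tau(\varepsilon_t-x^\top Z_{t-1}),\qquad
\Psi(x,\tau)=E\big[V\{\tau-F(x^\top Z/\sigma)\}\big].
$$
Subscripts 1 and 2 denote the first $p+1$ and the last $L$ coordinates. By (3.1) and dominated convergence, $\Psi$ has bounded continuous derivatives
$$
\partial_\tau\Psi=EV,\qquad \partial_x\Psi=-EJ_x(X),\qquad\text{where } J_x(X)=VZ^\top f(x^\top Z/\sigma)/\sigma .
$$
The first block of $EJ_x(X)$ is $D(x)=E[wZZ^\top f(x^\top Z/\sigma)/\sigma]$.

**Lemma 2.** *Under Assumptions 1–4, $D(x)$ is positive definite for every $x$. For each $\tau\in(0,1)$, the equation $\Psi_1(x,\tau)=0$ has exactly one solution $x=\delta_0(\tau)$. The function $\delta_0$ is continuously differentiable and vanishes exactly at $\tau_0$. With $\Sigma(\tau)=D(\delta_0(\tau))$,*
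$$
\delta_0'(\tau)=\Sigma(\tau)^{-1}E(wZ).
$$

This is SDL's Theorem 4.1(ii). They compute the limiting slope of the loss along rays in order to bound their continuation argument. The same slope shows directly that the loss is coercive.

## 4. Asymptotic Theory of the Score

The following lemma is the only uniform estimate needed for the main theorem. Write $z=(x,\tau)$.

**Lemma 3.** *Under Assumptions 1–4, for every $R<\infty$ and $K=\{|x|\le R\}\times\mathcal T$,*
$$
\sup_{z,z'\in K}\frac{\big|(\Psi_n-\Psi)(z)-(\Psi_n-\Psi)(z')\big|}{|z-z'|+n^{-1/2}}\overset p\longrightarrow0 .
$$

**Remark 1.** Serial dependence and non-stationarity enter through the conditional mean of the score. A functional CLT must control the error in this conditional mean to order $n^{-1/2}$ at every level. This is why SDL need a dependence condition and $\alpha_0>1/2$. At $(0,\tau_0)$, however, that error is exactly zero. To linearize around this point it is enough that the derivative of the error tends to zero, however slowly, and Lemma 1 provides this.

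## 5. Asymptotic Theory of $\hat\tau_n$ and $\hat\theta_n$

Let $\tilde g(\tau)=\Psi_2(\delta_0(\tau),\tau)$. It is continuously differentiable, and $\tilde g(\tau_0)=0$. The identification condition is SDL's Assumption 6.2.

**Assumption 5.** We have $\tilde g(\tau)\ne0$ for $\tau\in\mathcal T\setminus\{\tau_0\}$, and $\dot g:=\tilde g'(\tau_0)\ne0$.

Put $\Sigma=\Sigma(\tau_0)$, $\dot\delta=\delta_0'(\tau_0)$ and $B=f(0)E(\tilde wZ^\top/\sigma)$. The chain rule gives $\dot g=E\tilde w-B\dot\delta$. Define
$$
a=-\dot g/|\dot g|^2,\qquad
\tilde h_t=a^\top(\tilde w_t-B\Sigma^{-1}w_tZ_{t-1}),\qquad
\tilde H_t=\Sigma^{-1}w_tZ_{t-1}+\dot\delta\,\tilde h_t .
$$

**Theorem 1.** *Under Assumptions 1–5,*
$$
\sqrt n\begin{pmatrix}\hat\tau_n-\tau_0\\ \hat\theta_n-\theta_0\end{pmatrix}
=\frac1{\sqrt n}\sum_t\begin{pmatrix}\tilde h_t\\ \tilde H_t\end{pmatrix}\psi_{\tau_0}(\varepsilon_t)+o_p(1), \tag{5.1}
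$$
*and this vector has a centered normal limit. In particular,*
$$
\sqrt n(\hat\tau_n-\tau_0)\overset d\longrightarrow N(0,\gamma_1^2),\qquad
\sqrt n(\hat\theta_n-\theta_0)\overset d\longrightarrow N(0,\Gamma_1),
$$
*where $\gamma_1^2=\tau_0(1-\tau_0)E\tilde h^2$ and $\Gamma_1=\tau_0(1-\tau_0)E(\tilde H\tilde H^\top)$.*

**Remark 2.** The coordinates of $a$ are SDL's $a_l$, and the rows of $B$ are their $b^\top(\tau_0;\tilde w_l)$. By (2.2), $\gamma_1^2$ and $\Gamma_1$ are exactly their variances, so Theorem 1 contains their Theorems 6.1 and 6.2. It does not require their Assumption 2.5(ii) on the derivative of $f$, their Assumption 5.1 on geometric dependence, or $\alpha_0>1/2$. Their Assumption 2.4(ii), that the volatility is non-degenerate, serves identification and is not needed once Assumption 5 is imposed.

## 6. The Bootstrap and the Quantile Process

Let the $w_t^*$ be i.i.d., independent of the data, and equal to 0 or 2 with probability $1/2$ each. Define $\hat\tau_n^*$ and $\hat\theta_n^*$ as in Section 3.1, with weights $w_t^*w_t$ and $w_t^*\tilde w_t$. The next result is SDL's Theorem 7.2 under the weaker assumptions.

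**Theorem 2.** *Under Assumptions 1–5, the conditional laws of $\sqrt n(\hat\tau_n^*-\hat\tau_n)$ and $\sqrt n(\hat\theta_n^*-\hat\theta_n)$ given the data converge weakly, in probability, to $N(0,\gamma_1^2)$ and $N(0,\Gamma_1)$.*

With the omitted conditions restored, Lemma 3 also shortens the proof of SDL's Theorem 5.1. For an $\mathcal F_t$-measurable variable $\zeta_t$, let $\zeta_t^{(k)}$ be the result of replacing $\eta_{t-k}$ by an independent copy. Let $\xi_t(\tau,s)$ be $w_tZ_{t-1}\psi_\tau(\eta_t\sigma_t-\delta_0(\tau)^\top Z_{t-1})$ with $X_t$ replaced by $X_t(s)$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold with $\alpha_0>1/2$, that $f$ is Lipschitz, and that*
$$
\|Y_p-Y_p^{(k)}\|_{\alpha_0}+\sup_s\|\sigma_t(s)-\sigma_t^{(k)}(s)\|_{\alpha_0}
$$
*decays geometrically in $k$. Then*
$$
\sqrt n\{\hat\theta_n(\tau)-\theta_0-\delta_0(\tau)\}\rightsquigarrow\Sigma(\tau)^{-1}T_0(\tau)\quad\text{in }\ell^\infty(\mathcal T),
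$$
*where $T_0$ is centered Gaussian with covariance $\sum_{k\in\mathbb Z}\int_0^1\operatorname{Cov}\{\xi_0(\tau_1,s),\xi_k(\tau_2,s)\}\,ds$.*

## Appendix A. Proofs of Lemmas 1–3 and Theorem 1

**Proof of Lemma 1.** Subtracting the AR recursions for $y_t$ and $y_t(s)$ and iterating gives, for $t>p$,
$$
y_t-y_t(s)=\sum_{j=0}^{t-p-1}\pi_j\eta_{t-j}\{\sigma_{t-j}-\sigma_{t-j}(s)\}+\Pi_{t-p}^\top\{Y_p-Y_p(s)\}.
$$
Here $Y_p(s)=(y_p(s),\dots,y_1(s))^\top$, and both $\pi_j$ and the vectors $\Pi_j$ decay geometrically. The function $|\cdot|^{\alpha_0}$ is subadditive, and $\eta_t$ is independent of $\mathcal F_{t-1}$. Hence Assumption 2 gives, for some $c\in(0,1)$,
$$
E|X_t-X_t(s)|^{\alpha_0}\le C\big(|t/n-s|^{\alpha_0}+n^{-\alpha_0}+c^t\big). \tag{A.1}
$$

First let $\varphi$ be bounded and Lipschitz, and hence $\alpha_0$-Hölder. Divide $(0,1]$ into $m$ intervals $\Lambda$ of length $1/m$. For fixed $s$, the sequence $X_t(s)$ is a fixed function of a shifted i.i.d. sequence, so it is stationary and ergodic. For $s\in\Lambda$, (A.1) and the mean ergodic theorem give
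$$
\limsup_n E\Big|\frac1n\sum_{t/n\in\Lambda}\varphi(X_t)-\frac1mE\varphi(X_0(s))\Big|\le Cm^{-1-\alpha_0}.
$$
Average over $s\in\Lambda$, using Fatou's lemma for bounded functions, and add over the intervals. This gives $\limsup_nE|n^{-1}\sum_t\varphi(X_t)-E\varphi(X)|\le Cm^{-\alpha_0}$, and $m$ is arbitrary.

A bounded continuous function is both an increasing and a decreasing pointwise limit of bounded Lipschitz functions. The general case follows by sandwiching. $\square$

**Proof of Lemma 2.** For $u\ne0$ we have $u^\top Z\ne0$ almost surely. This is clear if $u$ involves only the intercept. Otherwise let $j$ be the smallest lag with a non-zero coefficient. Given $U$ and $\mathcal F_{-j-1}$, the variable $u^\top Z$ is a non-constant affine function of $\eta_{-j}$, which has a density. Since $w$ and $f$ are positive, it follows that $D(x)$ is positive definite.

Fix $\tau$, and consider
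$$
Q(x)=E\Big[w\int_0^{x^\top Z}\{F(v/\sigma)-\tau\}\,dv\Big].
$$
Its gradient is $-\Psi_1(x,\tau)$ and its Hessian is $D(x)$, so it is strictly convex. For a unit vector $u$, dominated convergence gives
$$
\lim_{r\to\infty}\frac{d}{dr}Q(ru)=E[w\rho_{1-\tau}(u^\top Z)]>0 .
$$
Thus the closed convex set $\{Q\le0\}$ contains the origin but no ray from it, and is therefore compact. So $Q$ has a unique minimizer $\delta_0(\tau)$, which is the unique zero of its gradient.

By uniqueness and the implicit function theorem, $\delta_0$ is continuously differentiable with the stated derivative. Finally, $\Psi_1(0,\tau)=(\tau-\tau_0)E(wZ)$, and the first coordinate of $E(wZ)$ is positive. Hence $\delta_0(\tau)=0$ exactly when $\tau=\tau_0$. $\square$

**Proof of Lemma 3.** Let $F_t(x)=F(x^\top Z_{t-1}/\sigma_t)$, the conditional probability of $\{\varepsilon_t\le x^\top Z_{t-1}\}$ given $\mathcal F_{t-1}$. Write $\Psi_n-\Psi=N_n+M_n$, where
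$$
N_n(x,\tau)=\frac1n\sum_tV_t\{\tau-F_t(x)\}-\Psi(x,\tau),\qquad
M_n(x)=\frac1n\sum_tV_t\{F_t(x)-I(\varepsilon_t\le x^\top Z_{t-1})\}.
$$

*The smooth part.* The derivatives of $N_n$ are
$$
\partial_\tau N_n=\frac1n\sum_tV_t-EV,\qquad \partial_xN_n=EJ_x(X)-\frac1n\sum_tJ_x(X_t).
$$
By Lemma 1, both are $o_p(1)$ for each $x$. The maps $x\mapsto J_x(X)$ are equicontinuous on $\{|x|\le R\}$, uniformly in $X$. Indeed, $|J_x(X)|\le C/|Z|$ by (3.1), which handles large $|Z|$. For bounded $|Z|$, use the uniform continuity of $f$ on compact sets. The derivatives therefore converge uniformly, so the Lipschitz constant of $N_n$ on $K$ is $o_p(1)$.

*The martingale part.* Let $d_t$ be real martingale differences with $|d_t|\le C_1$ and $E(d_t^2\mid\mathcal F_{t-1})\le C_1r$. Since $e^v\le1+v+v^2$ for $|v|\le1$, successive conditioning gives
$$
E\exp\Big(\lambda\sum_td_t\Big)\le\exp(C_1nr\lambda^2)\qquad\text{for }|\lambda|\le1/C_1. \tag{A.2}
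$$
Fix $h\in(0,1)$. The constants $C$ and $C_1$ below do not depend on $h$. Markov's inequality with $\lambda=\pm h/(2C_1)$ yields
$$
P\Big(\Big|\frac1n\sum_td_t\Big|>hr\Big)\le2\exp\Big(-\frac{h^2\sqrt n}{4C_1}\Big)\qquad\text{whenever }r\ge n^{-1/2}. \tag{A.3}
$$

Let $\mathcal G$ be an $hn^{-1/2}$-net of $\{|x|\le R\}$ with $O(n^{(p+1)/2})$ points. For $u\in\mathcal G$, put
$$
A_t(u)=|V_t|\,I\big(|\varepsilon_t-u^\top Z_{t-1}|\le hn^{-1/2}|Z_{t-1}|\big).
$$
Assumption 3 and (3.1) give
$$
|V_t|\,|F_t(x)-F_t(x')|\le C|x-x'|,\qquad E\{A_t(u)\mid\mathcal F_{t-1}\}\le Chn^{-1/2}.
$$
Since $V_t$ is bounded, (A.3) applies to each coordinate of $M_n(u)-M_n(u')$ with $r=|u-u'|+n^{-1/2}$. It also applies to $d_t=A_t(u)-E\{A_t(u)\mid\mathcal F_{t-1}\}$ with $r=n^{-1/2}$. There are only polynomially many such events. So, with probability tending to one, for all $u,u'\in\mathcal G$,
$$
|M_n(u)-M_n(u')|\le Ch(|u-u'|+n^{-1/2}),\qquad \frac1n\sum_tA_t(u)\le Chn^{-1/2}.
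$$

If $|x-u|\le hn^{-1/2}$, then $|V_t|\,|I(\varepsilon_t\le x^\top Z_{t-1})-I(\varepsilon_t\le u^\top Z_{t-1})|\le A_t(u)$. On the event above, this gives $|M_n(x)-M_n(u)|\le Chn^{-1/2}$. Moving $x$ and $x'$ to their nearest points of $\mathcal G$, we obtain
$$
|M_n(x)-M_n(x')|\le Ch(|x-x'|+n^{-1/2})\qquad\text{for all }|x|,|x'|\le R. \tag{A.4}
$$
As $h$ is arbitrary, the lemma follows. $\square$

**Proof of Theorem 1.** Write $\hat\delta_n(\tau)=\hat\theta_n(\tau)-\theta_0$.

*Step 1: the score at the true parameter.* Let
$$
S_n=\Psi_n(0,\tau_0)=\frac1n\sum_tV_t\psi_{\tau_0}(\varepsilon_t).
$$
The summands are uniformly bounded martingale differences. By Lemma 1, the average of their conditional covariances converges in probability to the constant matrix $\tau_0(1-\tau_0)E(VV^\top)$. These two properties suffice for the martingale CLT (Hall and Heyde, 1980, Corollary 3.1), so
$$
\sqrt nS_n\overset d\longrightarrow N\big(0,\tau_0(1-\tau_0)E(VV^\top)\big). \tag{A.5}
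$$
Since $\Psi(0,\tau_0)=0$, Lemma 3 with $z'=(0,\tau_0)$ now shows that $\Psi_n\to\Psi$ in probability, uniformly on each set $K$.

*Step 2: consistency and the first-order condition.* The vector $-n\Psi_{1n}(x,\tau)$ is a subgradient of the convex first-step loss at $\theta_0+x$. That loss is smallest at $\theta_0+\hat\delta_n(\tau)$, so
$$
\{x-\hat\delta_n(\tau)\}^\top\Psi_{1n}(x,\tau)\le0\qquad\text{for all }x\text{ and }\tau. \tag{A.6}
$$

Fix $h>0$. Suppose that $|\hat\delta_n(\tau)-\delta_0(\tau)|>h$ for some $\tau\in\mathcal T$, and let $u$ be the unit vector pointing from $\delta_0(\tau)$ to $\hat\delta_n(\tau)$. Then (A.6) gives $u^\top\Psi_{1n}(\delta_0(\tau)+hu,\tau)\ge0$. In contrast,
$$
u^\top\Psi_1(\delta_0(\tau)+hu,\tau)=-\int_0^hu^\top D(\delta_0(\tau)+ru)\,u\,dr
$$
is bounded above by a negative constant, by Lemma 2 and compactness in $(u,\tau)$. By Step 1, the supposition has probability tending to zero. Thus
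$$
\sup_{\tau\in\mathcal T}|\hat\delta_n(\tau)-\delta_0(\tau)|=o_p(1). \tag{A.7}
$$

Next, (A.6) gives $u^\top\Psi_{1n}(\hat\delta_n(\tau)+u/n,\tau)\le0$ for every unit vector $u$. By (A.7), Lemma 3 and the Lipschitz continuity of $\Psi$, deleting $u/n$ changes the left side by $o_p(n^{-1/2})$, uniformly in $u$ and $\tau$. Maximizing over $u$ gives
$$
\sup_{\tau\in\mathcal T}|\Psi_{1n}(\hat\delta_n(\tau),\tau)|=o_p(n^{-1/2}). \tag{A.8}
$$

By (A.7) and Step 1, $\tilde g_n(\tau)=\Psi_{2n}(\hat\delta_n(\tau),\tau)$ converges to $\tilde g(\tau)$ uniformly, in probability. The limit is continuous, and its only zero in $\mathcal T$ is $\tau_0$. Hence $\hat\tau_n\overset p\to\tau_0$.

*Step 3: linearization.* Let $\tau_n\overset p\to\tau_0$ be any random sequence. Put $x_n=\hat\delta_n(\tau_n)$ and $r_n=|\tau_n-\tau_0|+n^{-1/2}$. By (A.7), $x_n=o_p(1)$. Lemma 3 and the differentiability of $\Psi$ at $(0,\tau_0)$ give
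$$
\Psi_n(x_n,\tau_n)=S_n+(\tau_n-\tau_0)EV-\begin{pmatrix}\Sigma\\ B\end{pmatrix}x_n+o_p(|x_n|+r_n).
$$
The first block on the left is $o_p(n^{-1/2})$ by (A.8). Since $\Sigma$ is invertible, we get $|x_n|=O_p(r_n)$, and then
$$
\hat\delta_n(\tau_n)=\Sigma^{-1}S_{1n}+\dot\delta(\tau_n-\tau_0)+o_p(r_n). \tag{A.9}
$$
Substituting this into the second block gives
$$
\tilde g_n(\tau_n)=\tilde S_n+\dot g(\tau_n-\tau_0)+o_p(r_n),\qquad \tilde S_n=S_{2n}-B\Sigma^{-1}S_{1n}. \tag{A.10}
$$

*Step 4: minimization.* Let $\bar\tau_n=\tau_0+a^\top\tilde S_n$. By (A.5), $\bar\tau_n-\tau_0=O_p(n^{-1/2})$, so $\bar\tau_n\in\mathcal T$ with probability tending to one. The vector $\tilde S_n+\dot g(\bar\tau_n-\tau_0)$ is orthogonal to $\dot g$. Put
$$
s_n=\sqrt n\,|\tilde S_n+\dot g(\bar\tau_n-\tau_0)|=O_p(1),\qquad e_n=\sqrt n\,|\dot g|\,|\hat\tau_n-\bar\tau_n|.
$$
Apply (A.10) to both sides of $|\tilde g_n(\hat\tau_n)|\le|\tilde g_n(\bar\tau_n)|+o_p(n^{-1/2})$. By Pythagoras' theorem,
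$$
(s_n^2+e_n^2)^{1/2}\le s_n+o_p(1)(1+e_n).
$$
The left side is at least $e_n$, so $e_n=O_p(1)$. Squaring then gives $e_n=o_p(1)$. Therefore
$$
\hat\tau_n-\tau_0=a^\top\tilde S_n+o_p(n^{-1/2}).
$$
Together with (A.9) at $\tau_n=\hat\tau_n$, this is (5.1). The leading term of (5.1) is a fixed linear function of $\sqrt nS_n$, so (A.5) completes the proof. $\square$

## Appendix B. Proofs of Theorems 2–3

**Proof of Theorem 2.** Only the joint law of the data and the weights matters, so we may take $\{w_t^*\}$ independent of $\{\eta_t\}$. Add the whole sequence $\{w_t^*\}$ to each $\mathcal F_t$.

For bounded $\varphi$, the average $n^{-1}\sum_t(w_t^*-1)\varphi(X_t)$ has second moment $O(1/n)$. Thus Lemma 1 holds with the factors $w_t^*$ inserted. Since $0\le w_t^*\le2$, these factors also preserve the convexity of the loss and the bounds in Appendix A. That proof therefore applies to $w_t^*V_t$, with the same $\Psi$. It gives (5.1) for the bootstrap estimators, with $w_t^*$ in each summand.

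Write $G_t=(\tilde h_t,\tilde H_t^\top)^\top$. Subtracting the two expansions gives
$$
\sqrt n\begin{pmatrix}\hat\tau_n^*-\hat\tau_n\\ \hat\theta_n^*-\hat\theta_n\end{pmatrix}
=\frac1{\sqrt n}\sum_t(w_t^*-1)G_t\psi_{\tau_0}(\varepsilon_t)+o_p(1).
$$
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability.

Given the data, the summands are independent, centered and bounded. The leading term has covariance $n^{-1}\sum_tG_tG_t^\top\psi_{\tau_0}^2(\varepsilon_t)$. The variables $\psi_{\tau_0}^2(\varepsilon_t)-\tau_0(1-\tau_0)$ are bounded martingale differences, so by Lemma 1 this covariance converges in probability to $\tau_0(1-\tau_0)E(GG^\top)$. Lindeberg's theorem, applied along almost surely convergent subsequences, completes the proof. $\square$

**Proof of Theorem 3.** Put $T_n(\tau)=\sqrt n\,\Psi_{1n}(\delta_0(\tau),\tau)$ and $u_n(\tau)=\sqrt n\{\hat\delta_n(\tau)-\delta_0(\tau)\}$. Relations (A.7) and (A.8) do not use Assumption 5. Together with Lemma 3 and the continuity of $D$, they give
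$$
\Sigma(\tau)u_n(\tau)=T_n(\tau)+o_p(1)\{1+|u_n(\tau)|\}
$$
uniformly on $\mathcal T$. It therefore suffices to show that $T_n\rightsquigarrow T_0$, with $T_0$ continuous.

*The mean.* For two values $X,X'$ we have $|Z/\sigma-Z'/\sigma'|\le C|Z|\,|X-X'|$. By Assumption 4, both $V\{\tau-F(x^\top Z/\sigma)\}$ and $J_x(X)$ are then bounded Lipschitz functions of $X$, uniformly for bounded $x$. Integrate (A.1) over $s\in((t-1)/n,t/n]$ and sum over $t$. This gives $E\Psi_n-\Psi=O(n^{-\alpha_0})$ uniformly on each $K$, the estimate in SDL's Theorem 4.1(i). Since $\alpha_0>1/2$, we have $\sup_\tau|ET_n(\tau)|\to0$.

*A variance bound.* Solving the AR recursion and convolving the geometric bounds gives $E|X_t-X_t^{(k)}|^{\alpha_0}\le C\kappa^{2k}$ for some $\kappa\in(0,1)$. The same holds for $X_t(s)$, uniformly in $s$.

Let $\zeta_t$ be bounded and $\mathcal F_t$-measurable, with $\|\zeta_t-\zeta_t^{(k)}\|_2\le C\kappa^k$. Following Wu (2005b), write $\zeta_t-E\zeta_t$ as the sum over $k\ge0$ of
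$$
E(\zeta_t\mid\mathcal F_{t-k})-E(\zeta_t\mid\mathcal F_{t-k-1})=E(\zeta_t-\zeta_t^{(k)}\mid\mathcal F_{t-k}).
$$
For fixed $k$, these terms are orthogonal in $t$, and their norms are at most $\min(\|\zeta_t\|_2,C\kappa^k)$. Hence
$$
\Big\|\frac1{\sqrt n}\sum_t(\zeta_t-E\zeta_t)\Big\|_2\le\sum_{k\ge0}\min\Big\{\Big(\frac1n\sum_tE|\zeta_t|^2\Big)^{1/2},\,C\kappa^k\Big\}. \tag{B.1}
$$
The right side is bounded, and it tends to zero with the average second moment. The same decomposition shows that the autocovariances of $\zeta_t$ decay geometrically.

*Tightness.* We use Kolmogorov's criterion (Billingsley, 1968, Theorem 12.3). Continuous processes $W_n$ are tight in $C(\mathcal T)$ if they are tight at one point and $E|W_n(\tau)-W_n(\tau')|^\beta\le C|\tau-\tau'|^2$ for some $\beta>0$.

The process $T_n-ET_n$ is the first block of
$$
\sqrt n\,M_n(\delta_0(\tau))+\sqrt n\,(N_n-EN_n)(\delta_0(\tau),\tau).
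$$
At $\tau_0$ the two terms equal $\sqrt nS_n$ and $0$. The derivative of the second term is the centered normalized sum of $V_t-J_{\delta_0(\tau)}(X_t)\delta_0'(\tau)$. By (B.1), this is bounded in $L^2$ uniformly in $\tau$, so the criterion holds with $\beta=2$.

For the first term, take an equally spaced grid of $\mathcal T$ with mesh between $n^{-1/2}$ and $2n^{-1/2}$. By (A.4), the term is uniformly within $o_p(1)$ of its linear interpolant on this grid. For distinct grid points $\tau,\tau'$ and large $n$, apply (A.2) with $r=|\tau-\tau'|$ and $\lambda=\pm(nr)^{-1/2}$. It shows that the increment has fourth moment at most $C|\tau-\tau'|^2$. This bound extends to the interpolant, by linearity within cells and the triangle inequality across cells. The criterion thus holds with $\beta=4$.

*Finite-dimensional limits.* Let $\zeta(X_t,\eta_t)$ be a fixed linear combination of the coordinates of $w_tZ_{t-1}\psi_\tau(\varepsilon_t-\delta_0(\tau)^\top Z_{t-1})$ at finitely many levels. If the pair $(X',X'')$ is independent of $\eta_t$, then conditioning on it and using the boundedness of $f$ gives
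$$
\|\zeta(X',\eta_t)-\zeta(X'',\eta_t)\|_2^2\le CE|X'-X''|^{\alpha_0}. \tag{B.2}
$$
Define
$$
\zeta_t(s)=\zeta(X_t(s),\eta_t),\qquad \zeta_{t,m}(s)=E\{\zeta_t(\lceil ms\rceil/m)\mid\eta_t,\dots,\eta_{t-m}\}.
$$
By (B.2) and Jensen's inequality, these sequences and $\zeta(X_t,\eta_t)$ satisfy the hypothesis of (B.1), uniformly in $s$ and $m$. By (2.1), Assumption 2 and (B.2), the map $s\mapsto\zeta_t(s)$ is continuous in $L^2$. Martingale convergence and compactness then give $\sup_s\|\zeta_{t,m}(s)-\zeta_t(s)\|_2\to0$ as $m\to\infty$.

Two consequences follow from (B.1). First, the long-run variance $v_m(s)$ of $\zeta_{t,m}(s)$ converges uniformly to $v(s)=\sum_k\operatorname{Cov}\{\zeta_0(s),\zeta_k(s)\}$. Second, using also (A.1) and (B.2), the centered normalized sums of $\zeta(X_t,\eta_t)$ and of $\zeta_{t,m}(t/n)$ differ by a term that vanishes in $L^2$ as $n\to\infty$ and then $m\to\infty$.

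Fix $m$ and delete $m$ terms at each of the boundaries $t\approx jn/m$. The sum of $\zeta_{t,m}(t/n)$ then splits into $m$ independent sums of bounded stationary $m$-dependent variables. Each such sum is asymptotically normal with its long-run variance (Hoeffding and Robbins, 1948). The centered normalized total therefore converges to $N(0,\int_0^1v_m(s)\,ds)$. Letting $m\to\infty$ gives the limit $N(0,\int_0^1v(s)\,ds)$ for the original sum. The Cramér–Wold device identifies the finite-dimensional limits as those of $T_0$. $\square$
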